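# Ranking from Arbitrary Pairwise Preferences: Learning Markov Scores and Well-Separated Markov Sets from Few Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank Centrality and the Markov set both evaluate $n$ items by the stationary distribution $\pi$ of a walk that moves from losers to winners. We determine how many comparisons are needed to learn $\pi$ for an arbitrary preference matrix. Cycles, deterministic outcomes and arbitrarily unequal scores are all allowed.

With $m$ uniformly sampled comparisons, Rank Centrality run on the raw win counts has expected $\ell_1$ error $O(\sqrt{n^2\pi_{\max}/m})$, provided $m\ge C_0n^2\pi_{\max}\ln(e/\pi_{\max})$. With adaptive comparisons, the rule "the winner stays on" has error $O(\sqrt{n/m})$. Both rates are minimax optimal up to absolute constants.

It follows that if every win probability is at least $\gamma$ away from $1/2$, and the Markov set leads the other items by a relative score gap $\beta$, then $\tilde O(\gamma^{-2}\min\{n/\beta^2,n^2\})$ adaptive comparisons rank that set at the top. For large $n$ and $\beta$ below an absolute constant, this is optimal up to logarithmic factors.

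## 1. Introduction

When pairwise preferences contain cycles, no ranking agrees with all of them, but one can still ask that good items come first. Rajkumar, Ghoshal, Lim and Agarwal (2015) formalized this goal through tournament solutions, and gave Markov chain algorithms that place the Markov set at the top. Their guarantees apply once every pair has been estimated accurately.

The main attraction of Markov chain methods, however, is that they can work when most pairs are never compared. This is well understood under the Bradley–Terry–Luce (BTL) model, where the chain is reversible. For general preferences the chain is not reversible, its stationary probabilities can differ by exponential factors, and reversing one pair can move a constant fraction of the mass. It is therefore unclear whether the economy comes from the method or from the model.

We show that it comes from the method. In both sampling models that we study, the minimax rate over arbitrary preference matrices equals the minimax rate over BTL matrices.

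| Goal | Sampling | Sufficient | Necessary in the worst case |
|---|---|---|---|
| Scores to small $\ell_1$ error $\varepsilon$ | uniform | $n^2\pi_{\max}\big(\varepsilon^{-2}+\ln\frac e{\pi_{\max}}\big)$ | $n^2\pi_{\max}\,\varepsilon^{-2}$ |
| Scores to small $\ell_1$ error $\varepsilon$ | adaptive | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ |
| Markov set at the top, given margin $\gamma$ and small relative gap $\beta$ | adaptive | $\frac{\ln n}{\gamma^2}\min\{\frac{n\ln n}{\beta^2},n^2\}$ | $\frac1{\gamma^2}\min\{\frac n{\beta^2},\frac{n^2}{\ln n}\}$ |

*Table 1. Numbers of comparisons, up to absolute constants. Theorems 3–7 give the precise ranges of the parameters.*

The largest score $\pi_{\max}$ has a simple meaning. Up to a factor of two, $1/\pi_{\max}$ is one plus the smallest expected number of losses of any item in a round robin. So uniform sampling succeeds once even the strongest item has been seen to lose sufficiently often. For every matrix with $\pi_{\max}\le1/2$, the threshold $n^2\pi_{\max}$ is also necessary, in the sense of Theorem 5(a).

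Our main technical tool is a dimension-free variance bound for the spanning-tree polynomials of a randomly perturbed preference chain (Theorem 12). It takes the place of eigenvector perturbation bounds.

**Organization.** Sections 2 and 3 give background and related work, and Section 4 gives two examples. Sections 5–7 treat the estimation of scores, and Section 8 treats the Markov set. All proofs are in the appendix.

## 2. Preliminaries and Background

For $n\ge2$, let $\mathcal P_n$ be the set of matrices $P\in[0,1]^{n\times n}$ with $p_{ii}=0$ and $p_{ij}+p_{ji}=1$ for $i\ne j$. Here $p_{ij}$ is the probability that $j$ beats $i$, and different comparisons use independent randomness. Write
$$\ell_i=\sum_jp_{ij},\qquad Q=P-\operatorname{diag}(\ell),\qquad \breve P=I+Q/n .$$
Any two states of the Rank Centrality chain $\breve P$ are joined by a transition in at least one direction. The chain therefore has one closed class and a unique stationary row vector $\pi=\pi(P)$. We call its entries the *Markov scores*.

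The *margin* of $P$ is $\min_{i\ne j}|p_{ij}-\frac12|$. If it is positive, let $H$ be the tournament matrix with entries $\mathbf 1(p_{ij}>\frac12)$. The *Markov set* $\mathrm{MA}(P)$ consists of the items maximizing $\pi(H)$. It has *relative gap* at least $\beta\in(0,1]$ if $\pi_k(H)\le(1-\beta)\pi_{\max}(H)$ for every $k\notin\mathrm{MA}(P)$. A ranking places a set *at the top* if its members precede all other items.

Under *uniform sampling*, the $m$ compared pairs are independent and uniformly distributed. Under *adaptive sampling*, each pair may depend on earlier outcomes. We write $\lesssim$ for inequality up to an absolute constant.

Our bounds control each score separately, through the function
$$d(t)=\sum_j\min\{\pi_j,t\},\qquad d_k=d(\pi_k).$$
Note that $d(\pi_{\max})=1$, and that $d_k$ is at least the total score of the items ranked no higher than $k$.

**Definition 1 ($\eta$-accuracy).** A random probability vector $\hat\pi$ is *$\eta$-accurate* if, for every $k$ and every $t>0$ with $t\ge\pi_k$,
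$$\mathbb E\min\Big\{1,\frac{|\hat\pi_k-\pi_k|}{t}\Big\}\le\frac{\eta}{\sqrt{d(t)}} .$$

**Lemma 2.** *Let $\hat\pi$ be $\eta$-accurate.*

*(a) $\mathbb E\|\hat\pi-\pi\|_1\le4\eta$.*

*(b) Let $t>0$, $\beta\in(0,1]$ and $\delta\in(0,1)$. Suppose no score lies in $((1-\beta)t,t)$, and $\eta\le\beta\sqrt{d(t)}/12$. Take the coordinatewise median of an odd number, at least $8\ln(n/\delta)$, of independent copies of $\hat\pi$. With probability at least $1-\delta$, sorting by this median places $\{k:\pi_k\ge t\}$ at the top.*

## 3. Related Work and Existing Results

**Spectral ranking under BTL.** Rank Centrality is due to Negahban et al. (2012). Agarwal et al. (2018) gave total variation bounds. Chen et al. (2019) proved optimal entrywise bounds when $\pi_{\max}/\pi_{\min}$ is constant. Lee et al. (2026) and Yang & Ma (2026) treat semi-random and general comparison graphs. Chierichetti et al. (2026) learn the choice probabilities of all subsets, for arbitrary BTL weights, from $O(n\log n/\varepsilon^2)$ adaptive comparisons. All these results assume the parametric model.

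**General preferences.** The closest result we know is that of Makur & Singh (2024). They bound the $\ell_2$ error of the stationary distribution without BTL, under regularity conditions that include expansion and a bounded ratio $\pi_{\max}/\pi_{\min}$. Frauen et al. (2026) use Rank Centrality scores as a model-free target for evaluating language models.

For unrestricted $P$, Rajkumar et al. (2015) use the perturbation bound of Cho & Meyer (2001). That approach gives $\|\pi(\hat P)-\pi(P)\|_1\le2n\max_{ij}|\hat p_{ij}-p_{ij}|$, which with Hoeffding's inequality yields a guarantee from $O(n^4\ln n/\varepsilon^2)$ comparisons.

**The Markov set.** The chain of $H$ and its winner-stays interpretation are classical (Laslier, 1997). It is the MC4 chain of Dwork et al. (2001), and Fischer et al. (2011) used it to approximate the Copeland winner. It is also the infinite-$\alpha$ limit of single-population $\alpha$-Rank (Omidshafiei et al., 2019). Rowland et al. (2019) estimate $\alpha$-Rank by sampling all payoff entries, and Du et al. (2021) use fewer entries under a low-rank assumption. Without a gap assumption, computing the Markov set takes $\Omega(n^2)$ queries even without noise (Maiti & Dey, 2024).

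**Techniques.** Lemma 9 is a comparison, in the spirit of Peskun (1973), with the Metropolized independence sampler analysed by Liu (1996). The use of $P+P^\top=\mathbf 1\mathbf 1^\top-I$ to control tournament spectra goes back to Brauer & Gentry (1968). Expanding a random determinant into orthogonal principal minors is an idea used by Bordenave et al. (2022) and Coste (2023). Cooper & Frieze (2012) analysed the stationary distribution of a homogeneous random digraph.

## 4. Behaviour of Markov Scores under General Preferences

**Example 1 (Worst-case perturbation bounds must lose a factor of $n$).** Let item 1 always win, and let all other comparisons be fair. Then $\pi_1=1$. Changing every $p_{1j}$ from $0$ to $1/n$ gives $\pi_1=1/2$.

**Example 2 (A well-separated Markov set need not be found by counting wins).** Let $R$ be a regular tournament on $n-4$ items, with $n$ odd. Add a 3-cycle $a_1,a_2,a_3$ whose members beat all of $R$. Add an item $b$ that loses only to three members of $R$.

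Each $a_i$ loses twice and $b$ loses three times, so for large $n$ the Copeland set is $\{a_1,a_2,a_3\}$. Each member of $R$ has score $O(1/n)$. The balance equations give $\pi_{a_i}=\pi(R)$ and $3\pi_b=4\pi(R)-O(1/n)$. Hence $\pi_{a_i}\to3/16$ and $\pi_b\to1/4$. The Markov set is $\{b\}$, with relative gap tending to $1/4$.

## 5. Rank Centrality under Uniform Sampling

We analyse the count-weighted form of Rank Centrality, as in Maystre & Grossglauser (2015). It agrees with the form based on win fractions when all observed pairs have been compared equally often.

> **Algorithm 1: Rank Centrality with Counts (RCC)**
>
> **Input:** $m$ comparisons, with $N_{ij}$ the number of times $j$ beat $i$.
>
> Form the chain that moves from $i$ to $j\ne i$ with probability $N_{ij}/m$.
>
> Compute a stationary vector $\hat\pi$, using any fixed rule if there are several.
>
> **Output:** $\hat\pi$, and the items in decreasing order of $\hat\pi$.

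**Theorem 3.** *There are absolute constants $C_0,C$ with the following property. Let $P\in\mathcal P_n$, and run RCC on*
$$m\ge C_0\,n^2\pi_{\max}\ln(e/\pi_{\max})$$
*uniformly sampled comparisons. Then $\hat\pi$ is $\eta$-accurate with $\eta=C\sqrt{n^2\pi_{\max}/m}$. In particular,*
$$\mathbb E\|\hat\pi-\pi\|_1\le4C\sqrt{n^2\pi_{\max}/m}.$$

Thus $O(\varepsilon^{-2})$ comparisons per pair, on average, give error $\varepsilon$ for every $n$ and every $P$. If each item loses at least a constant fraction of its comparisons in expectation, then $\pi_{\max}=O(1/n)$, and $O(n\ln n+n/\varepsilon^2)$ comparisons suffice in total. Neither statement needs a lower bound on any score or any individual win probability.

## 6. The Winner-Stays Algorithm

With adaptive sampling, the dependence on $\pi_{\max}$ disappears.

> **Algorithm 2: Winner Stays (WS)**
>
> **Input:** An integer $m\ge1$ and any initial item $X_0$.
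>
> For $r=1,\dots,2m$, draw a challenger $j$ uniformly from $[n]$. If $j=X_{r-1}$, set $X_r=j$. Otherwise compare the two, and let $X_r$ be the winner.
>
> Let $\hat\pi_k$ be the fraction of $X_m,\dots,X_{2m-1}$ equal to $k$.
>
> **Output:** $\hat\pi$, and the items in decreasing order of $\hat\pi$.

**Theorem 4.** *For every $P\in\mathcal P_n$, WS uses at most $2m$ comparisons, and its output is $13\sqrt{n/m}$-accurate. In particular, $\mathbb E\|\hat\pi-\pi\|_1\le52\sqrt{n/m}$.*

The walk can take order $n$ steps to mix, as it does in Example 1. Even so, it attains the worst-case $\ell_1$ rate of $m$ *independent* draws from $\pi$.

The theorem also covers the Parametrized Markov scores of Rajkumar et al. (2015) for integer $c\ge1$. Replace each comparison by a match that ends when one side leads by $c$. By gambler's ruin, $j$ wins the match with probability $p_{ij}^c/(p_{ij}^c+p_{ji}^c)$, and its expected length is at most $c^2$.

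## 7. Lower Bounds

**Theorem 5.** *Let $n\ge4$. The following hold for every estimator, with an absolute constant $c_0>0$.*

*(a) For every $P\in\mathcal P_n$ with $\pi_{\max}\le1/2$, there is $P'\in\mathcal P_n$ such that $m\le n^2\pi_{\max}/8$ uniformly sampled comparisons leave expected $\ell_1$ error at least $1/4$ under $P$ or under $P'$. If $P$ is a tournament matrix, so is $P'$.*

*(b) Let $3/n\le\bar\pi\le1$. With $m$ uniformly sampled comparisons, the expected $\ell_1$ error is at least $c_0\min\{1,\sqrt{n^2\bar\pi/m}\}$ for some BTL matrix with $\pi_{\max}\le\bar\pi$.*

*(c) With $m$ adaptive comparisons, the expected $\ell_1$ error is at least $c_0\min\{1,\sqrt{n/m}\}$ for some BTL matrix.*

Parts (b) and (c) use only BTL matrices, while Theorems 3 and 4 hold for all matrices. Hence, in the ranges of those theorems, allowing cycles changes the minimax risk by at most a constant factor.

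## 8. Recovering the Markov Set at the Top

To recover the Markov set, we run the algorithms above on $H$. Each requested entry of $H$ is decided by a majority of repeated comparisons, and independent runs are combined by medians.

**Theorem 6.** *Let $\beta,\gamma>0$ and $\delta\in(0,1)$ be given. Suppose $P$ has margin at least $\gamma$ and its Markov set has relative gap at least $\beta$. Then $\mathrm{MA}(P)$ can be placed at the top with probability at least $1-\delta$ by making $O(\gamma^{-2}\ln(n/\delta))$ comparisons on each of either*

*(a) $O(\min\{n\beta^{-2}\ln(n/\delta),\,n^2\})$ adaptively chosen pairs, or*

*(b) $O\big(n^2\bar\pi\,(\beta^{-2}+\ln(e/\bar\pi))\ln(n/\delta)\big)$ uniformly sampled pairs, given a bound $\pi_{\max}(H)\le\bar\pi\le1$.*

**Theorem 7.** *There are absolute constants $c_1,\beta_0,n_0>0$ such that the following holds for $n\ge n_0$, $0<\beta\le\beta_0$ and $0<\gamma\le1/2$. Suppose an adaptive algorithm makes at most $m$ comparisons, and places $\mathrm{MA}(P)$ at the top with probability at least $2/3$ whenever the margin is at least $\gamma$ and the relative gap is at least $\beta$. Then*
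$$m\ge\frac{c_1}{\gamma^2}\min\Big\{\frac n{\beta^2},\frac{n^2}{\ln n}\Big\}.$$

Up to logarithmic factors, the quadratic cost of the Markov set therefore arises exactly when the relative gap may be as small as $n^{-1/2}$.

## 9. Conclusion

Markov scores can be learned at the BTL minimax rates without any structural assumption on preferences. For constant margin and relative gap, a near-linear number of adaptive comparisons places the Markov set at the top. Three questions remain open: the logarithmic gap between Theorems 6 and 7, the analogue of Theorem 3 for win fractions, and the case of an unknown non-uniform sampling distribution.

## A. Proofs of Results in Sections 2–8

The identity $p_{ij}+p_{ji}=1$ gives two bounds on the Green function of the chain, one weighted by $\pi$ (Lemma 9) and one unweighted (Lemma 10). The first is enough for Theorem 4. For Theorem 3, we bound the second moment of a determinant by a sum over cycles with trees attached. Lemma 9 controls the trees, and Lemma 10 controls the cycles.

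Below, $\mathbf 1$ is the all-ones column vector, $J=\mathbf 1\mathbf 1^\top$, and $\mathbf e_k$ is a standard basis vector. For $\pi_k>0$ we use three properties of $d$:
$$d_k\ge\frac{\pi_k}{\pi_{\max}},\qquad \frac{\pi_k}{\sqrt{d_k}}\le\frac t{\sqrt{d(t)}}\ \text{ for } t\ge\pi_k,\qquad \sum_{k:\pi_k>0}\frac{\pi_k}{\sqrt{d_k}}\le2. \tag{1}$$
The first two hold because $d(t)/t$ is nonincreasing. For the third, sort the scores increasingly, with partial sums $F_k$. Then $d_k\ge F_k$, and $\pi_k/\sqrt{F_k}\le2(\sqrt{F_k}-\sqrt{F_{k-1}})$.

### A.1. Proof of Lemma 2

*Proof.* (a) We have
$$\|\hat\pi-\pi\|_1=2\sum_k(\pi_k-\hat\pi_k)_+\le2\sum_{k:\pi_k>0}\pi_k\min\{1,|\hat\pi_k-\pi_k|/\pi_k\}.$$
Take expectations and apply (1).

(b) Put $t_k=\max\{t,\pi_k\}$. By Markov's inequality, $|\hat\pi_k-\pi_k|\ge\beta t_k/3$ has probability at most $3\eta/(\beta\sqrt{d(t)})\le1/4$. By Hoeffding's inequality, the corresponding event for the median has probability at most $\delta/n$. If none of these $n$ events occurs, the items with $\pi_k\ge t$ have median above $(1-\beta/3)t$, and all others have median below $(1-2\beta/3)t$. ∎

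### A.2. Auxiliary Results Needed for Proofs of Theorems 3–4

Put $K=1/\pi_{\max}$, $\Lambda_i=\ell_i+\frac12$ and $\Lambda=\operatorname{diag}(\Lambda_i)$. Since $P+P^\top=J-I$, every $P\in\mathcal P_n$ satisfies
$$M:=-Q+\tfrac12J=\Lambda-\tfrac12(P-P^\top). \tag{2}$$

**Lemma 8.** *Let $P\in\mathcal P_n$, with items labelled so that $\ell_1\le\dots\le\ell_n$. Then*
$$1+\ell_1\le K\le1+2\ell_1,\qquad 1-\pi_1\le\ell_1,\qquad \Lambda_i\ge\tfrac12\max\{i,K\}.$$

*Proof.* The balance equation $\pi_i\ell_i=\sum_{j\ne i}\pi_j(1-p_{ij})$ rearranges to
$$1-\pi_i=\sum_j(\pi_i+\pi_j)p_{ij}.$$
This gives $\pi_i(1+\ell_i)\le1\le\pi_{\max}(1+2\ell_i)$ and $1-\pi_i\le\ell_i$ for every $i$. Also $i\ell_i\ge\sum_{a,b\le i}p_{ab}=\binom i2$, so $\Lambda_i\ge i/2$. ∎

**Reduction to positive matrices.** It suffices to prove Theorems 3 and 4 when all off-diagonal entries of $P$ are positive. Such matrices are dense in $\mathcal P_n$, and $\pi(P)$ is continuous because it is unique. Each estimator is a fixed function of data taking finitely many values, whose law is continuous in $P$. The inequality of Definition 1 thus passes to the limit for $t>\pi_k$, and then for $t=\pi_k>0$. Increasing $C_0$ slightly preserves the sample size condition along the approximation.

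We assume positivity through Section A.5. In particular, all $\pi_k>0$.

For $g\in\mathbb R^n$, define
$$\mathcal E(g)=\tfrac12\sum_{i,j}\pi_ip_{ij}(g_i-g_j)^2=\sum_i\pi_ig_i(-Qg)_i ,$$
where the equality uses stationarity. The kernel of $Q$ consists of the constants, and its range is $\{f:\pi f=0\}$. So there is a unique column vector $h_k$ with
$$-Qh_k=\mathbf e_k-\pi_k\mathbf 1,\qquad \pi h_k=0 .$$

**Lemma 9.** *If $\pi g=0$, then $\sum_i\pi_ig_i^2\le2\mathcal E(g)$. Moreover, for every $k$,*
$$\mathcal E(h_k)\le8\pi_k^2/d_k\le8\pi_k\pi_{\max}.$$

*Proof.* Since $\pi_ip_{ij}+\pi_jp_{ji}\ge\min\{\pi_i,\pi_j\}\ge\pi_i\pi_j$, for $\pi g=0$ we have
$$2\mathcal E(g)\ge\sum_{i<j}\min\{\pi_i,\pi_j\}(g_i-g_j)^2\ge\sum_{i<j}\pi_i\pi_j(g_i-g_j)^2=\sum_i\pi_ig_i^2 .$$
Let $\nu_j=\min\{\pi_j,\pi_k\}/d_k$. This is a probability vector with $\nu_j\le\pi_j/d_k$. By Cauchy–Schwarz and the last display,
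$$|g_k|\le\sum_j\nu_j|g_k-g_j|+\sum_j\nu_j|g_j|\le2\sqrt{2\mathcal E(g)/d_k}.$$
Taking $g=h_k$ gives $\mathcal E(h_k)=\pi_kh_k(k)\le\pi_k\sqrt{8\mathcal E(h_k)/d_k}$. Rearrange and use (1). ∎

**Lemma 10.** *Let $\bar h_k=\frac1n\sum_ih_k(i)$. Then $\sum_k\|h_k-\bar h_k\mathbf 1\|_2^2\le8\pi_{\max}$.*

*Proof.* By (2), $M=\Lambda^{1/2}(I-A)\Lambda^{1/2}$ with $A$ skew-symmetric. Since $\|(I-A)y\|_2^2=\|y\|_2^2+\|Ay\|_2^2$, the matrix $W=(I-A)^{-1}$ exists and has operator norm at most 1. In particular, its rows and columns have Euclidean norm at most 1. Hence, by Lemma 8,
$$\|M^{-1}\|_F^2=\sum_{i,j}\frac{W_{ij}^2}{\Lambda_i\Lambda_j}\le\sum_{i,j}W_{ij}^2\,\frac{\Lambda_i^{-2}+\Lambda_j^{-2}}2\le\sum_i\Lambda_i^{-2}\le\int_0^\infty\frac{4\,dy}{\max\{y,K\}^2}=\frac8K .$$

Let $g=h_k-\bar h_k\mathbf 1$. As $Jg=0$, we have $Mg=\mathbf e_k-\pi_k\mathbf 1$. Since $M\mathbf 1=\frac n2\mathbf 1$, the vectors $g$ and $M^{-1}\mathbf e_k$ differ by a multiple of $\mathbf 1$. As $g\perp\mathbf 1$, this gives $\|g\|_2\le\|M^{-1}\mathbf e_k\|_2$. Square and sum over $k$. ∎

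### A.3. A Variance Bound for Tree Polynomials

For a matrix $Q'$ with zero row sums, let $\tau_k(Q')$ be the determinant of $-Q'$ with row and column $k$ deleted. Regard $\tau(Q')$ as a row vector. The adjugate of $-Q'$ is zero unless $Q'$ has rank $n-1$, in which case its columns lie in $\ker Q'=\operatorname{span}\mathbf 1$. Thus
$$\operatorname{adj}(-Q')=\mathbf 1\tau(Q'),\qquad \tau(Q')Q'=0. \tag{3}$$
By the matrix-tree theorem, $\tau_k(Q')$ is the total weight of the spanning trees directed toward $k$. In particular, $\tau(Q)=T\pi$ for some $T>0$.

**Lemma 11.** *Let $V=(v_{ij})$ be a nonnegative square matrix with column sums at most $1/e$. Then*
$$\sum_S\prod_{i\in S}\sum_{j\in S}v_{ij}\le\exp\Big(\sum_{\mathcal C}e^{|\mathcal C|}v(\mathcal C)\Big).$$
*Here $S$ ranges over all subsets of indices, $\mathcal C$ ranges over directed cycles including loops, and $v(\mathcal C)$ is the product of the entries along $\mathcal C$.*

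*Proof.* The left side is the sum of $\prod_{i\in S}v_{i,f(i)}$ over all $S$ and all maps $f:S\to S$. The graph of such a map consists of disjoint cycles, with a tree directed toward each cycle vertex.

Let $\phi_j^{(r)}$ be the total weight of all trees of depth at most $r$ directed toward $j$, on any set of indices. Then $\phi_j^{(0)}=1$, and by induction
$$\phi_j^{(r+1)}\le\prod_i\big(1+v_{ij}\phi_i^{(r)}\big)\le\exp\Big(e\sum_iv_{ij}\Big)\le e .$$
Dropping the disjointness constraints bounds the left side by $\prod_{\mathcal C}(1+e^{|\mathcal C|}v(\mathcal C))$, which is at most the right side. ∎

**Theorem 12.** *Let $\Delta$ be a random $n\times n$ matrix with $\Delta\mathbf 1=0$, whose rows $\Delta_i$ are independent with mean zero. Suppose that for some $s>0$,*
$$\mathbb E(\Delta_ig)^2\le s\min_{y\in\mathbb R}\sum_jp_{ij}(g_j-y)^2\qquad\text{for all } i \text{ and } g, \tag{4}$$
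*and that $\theta:=16s\pi_{\max}\le1/(4e)$. Then $Y=\tau(Q+\Delta)/T$ satisfies*
$$\mathbb E(Y_k-\pi_k)^2\lesssim\theta\,\pi_k^2/d_k\qquad\text{for every } k.$$

*Proof.* **Step 1: determinant identities.** Let $Z$ have columns $h_1,\dots,h_n$. Then $-QZ=I-\mathbf 1\pi$, $\pi Z=0$ and $Z\mathbf 1=0$. It follows that $(-Q+\mathbf 1\pi)^{-1}=Z+\mathbf 1\pi$.

By (3) and the matrix determinant lemma, $\det(-Q'+f\pi)=\tau(Q')f$ for every column vector $f$. In particular, $\det(-Q+\mathbf 1\pi)=T$. Therefore, with $B=I-\Delta Z$,
$$Y(\mathbf 1+f)=\det\Big[\big(-Q-\Delta+(\mathbf 1+f)\pi\big)(Z+\mathbf 1\pi)\Big]=\det(B+f\pi).$$
Thus $X:=Y\mathbf 1=\det B$, and $Yf=\pi\operatorname{adj}(B)f$.

Take $f=\mathbf e_k-\pi_k\mathbf 1$. Then $f=Bf+\Delta h_k$ and $\pi\operatorname{adj}(B)Bf=X\pi f=0$, so
$$Y_k-\pi_kX=\pi\operatorname{adj}(B)\Delta h_k .$$
Add an index $*$ and define
$$R=\begin{pmatrix}\Delta Z&a\,\Delta h_k\\ b\,\pi&0\end{pmatrix},\qquad a^2=\frac{d_k}{64e\,s\pi_k^2},\qquad b^2=\frac1{4e\,\pi_{\max}} .$$
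Then $\det(I-R)=X-ab(Y_k-\pi_kX)$. Expanding in principal minors gives
$$X=\sum_{S\not\ni *}(-1)^{|S|}\det R_{SS},\qquad ab(Y_k-\pi_kX)=-\sum_{S\ni *}(-1)^{|S|}\det R_{SS}. \tag{5}$$

**Step 2: orthogonality.** Two distinct sets in the same sum in (5) differ in some $i\in[n]$. One of the two minors is linear in the mean-zero row $i$, and the other does not involve that row. So the terms of each sum are orthogonal in $L^2$. In particular, $\mathbb EX=1$.

Principal minors are unchanged by diagonal similarity. Put $\pi_*=1$, conjugate $R$ by $\operatorname{diag}(\sqrt{\pi_i})$, and apply Hadamard's inequality to the independent rows. This yields
$$\mathbb E(\det R_{SS})^2\le\prod_{i\in S}\sum_{j\in S}v_{ij},\qquad v_{ij}=\frac{\pi_i}{\pi_j}\,\mathbb ER_{ij}^2 .$$

**Step 3: column sums.** Taking $y=g_i$ in (4) gives $\sum_{i\le n}\pi_i\mathbb E(\Delta_ig)^2\le2s\mathcal E(g)$. By Lemma 9, for $j\in[n]$,
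$$\sum_{i\le n}v_{ij}\le\frac{2s\mathcal E(h_j)}{\pi_j}\le\theta,\qquad v_{*j}=b^2\pi_j\le\frac1{4e},\qquad \sum_iv_{i*}\le2a^2s\,\mathcal E(h_k)\le\frac1{4e}.$$
Every column sum of $V$ is therefore at most $1/(2e)$.

**Step 4: cycles.** Taking $y=\bar h_j$ in (4) gives
$$\mathbb ER_{ij}^2\le\omega_j:=s\|h_j-\bar h_j\mathbf 1\|_2^2\qquad(i,j\in[n]),$$
and $\sum_j\omega_j\le\theta$ by Lemma 10. The factors $\pi_i/\pi_j$ cancel around a cycle. Hence the cycles of length $r$ inside $[n]$ have total weight at most $\theta^r/r$. By Step 3, those of length $r$ through $*$ have total weight at most $(V^r)_{**}\le(2e)^{-r}$.

Apply Lemma 11 on $[n]$, and then on $[n]\cup\{*\}$. Together with (5) and Step 2, it gives
$$\mathbb EX^2\le\frac1{1-e\theta},\qquad a^2b^2\,\mathbb E(Y_k-\pi_kX)^2\le\frac e{1-e\theta}\le4 .$$
So $\operatorname{Var}X\le4\theta$ and $\mathbb E(Y_k-\pi_kX)^2\le64e^2\theta\,\pi_k^2/d_k$. The result follows from $Y_k-\pi_k=(Y_k-\pi_kX)+\pi_k(X-1)$ and $d_k\le1$. ∎

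### A.4. Proof of Theorem 3

*Proof.* Label the items as in Lemma 8. Put $\lambda=m/\binom n2$ and $x=\lambda K$. Then
$$x\ge\frac m{n^2\pi_{\max}}\ge C_0(1+\ln K),$$
and it is enough to prove accuracy $O(x^{-1/2})$.

**Step 1: loss counts.** The count $D_i=\sum_jN_{ij}$ is binomial with mean $\lambda\ell_i$. Thus $w_i=D_i/(\lambda\ell_i)$ has mean 1 and variance at most $1/(\lambda\ell_i)$. For every $k\ge2$,
$$\ell_k\ge\tfrac14\max\{k,K\},\qquad \ell_1\ge\tfrac14Kd_k. \tag{6}$$
The first bound holds because $\ell_k\ge\frac12$, so $\ell_k\ge\Lambda_k/2$. The same reasoning gives the second if $\ell_1\ge\frac12$. If $\ell_1<\frac12$, Lemma 8 gives $K<2$ and $d_k\le\pi_k+(1-\pi_1)\le2\ell_1$, so the second bound holds again.

Let $\mathcal G$ be the event that $w_i\ge\frac12$ for all $i\ge2$. By the Chernoff bound and (6), for large $C_0$,
$$\Pr(\mathcal G^c)\le\sum_{i\ge2}e^{-\lambda\max\{i,K\}/32}\le K\Big(1+\frac{32}x\Big)e^{-x/32}\le2e^{-x/64}\lesssim x^{-1/2}.$$

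**Step 2: conditioning on the losers.** Condition on the loser of every comparison, with $\mathcal G$ holding, and write $\mathbb E'$ for the conditional expectation. The winners are now independent. The winner of a comparison lost by $i$ equals $j$ with probability $p_{ij}/\ell_i$.

Set $\Delta_{ij}=\ell_iN_{ij}/D_i-p_{ij}$ if $D_i>0$, and $\Delta_i=0$ otherwise. These rows are independent, have mean zero and sum to zero. For $D_i>0$,
$$\mathbb E'(\Delta_ig)^2=\frac1{\lambda w_i}\min_y\sum_jp_{ij}(g_j-y)^2 .$$
So rows $2,\dots,n$ satisfy (4) with $s=2/\lambda$. This gives $\theta=32/x$, which is at most $1/(4e)$ for large $C_0$. Row 1 satisfies (4) after division by $\sqrt\rho$, where $\rho=\max\{1,1/(2w_1)\}$ if $w_1>0$, and $\rho=1$ otherwise.

Let $Y=\tau(Q+\Delta)/T$. The difference $Y_k-\pi_k$ is the sum of a term not involving $\Delta_1$ and a term linear in $\Delta_1$. The two terms are orthogonal, and the second vanishes for $k=1$. Applying Theorem 12 with row 1 rescaled therefore gives
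$$\mathbb E'(Y_1-\pi_1)^2\lesssim\frac{\pi_1^2}{xd_1},\qquad \mathbb E'(Y_k-\pi_k)^2\lesssim\frac{\rho\,\pi_k^2}{xd_k}\quad(k\ge2). \tag{7}$$

**Step 3: restoring the row totals.** The output $\hat\pi$ is a left null vector of
$$\hat Q=N-\operatorname{diag}(D)=\lambda\operatorname{diag}(w)(Q+\Delta).$$
On $\mathcal G$, the nonnegative vector $\tau(\hat Q)$ is a positive multiple of $U$, where
$$U_1=Y_1,\qquad U_k=(w_1/w_k)Y_k\quad(k\ge2).$$
If $U\ne0$, then $\hat Q$ has rank $n-1$, and $\hat\pi=U/(U\mathbf 1)$ by (3).

On $\mathcal G$, for $k\ge2$,
$$|U_k-\pi_k|\le2w_1|Y_k-\pi_k|+2\pi_k\big(|w_1-1|+|w_k-1|\big).$$
We have $\mathbb E[w_1\sqrt\rho]\le\mathbb E[w_1+\sqrt{w_1}]\le2$. By (6), $\mathbb E|w_1-1|$ and $\mathbb E|w_k-1|$ are each at most $2/\sqrt{xd_k}$. Combining these facts with (7), and then summing with (1), we obtain for all $k$
$$\mathbb E\big[\mathbf 1_{\mathcal G}|U_k-\pi_k|\big]\lesssim\frac{\pi_k}{\sqrt{xd_k}},\qquad \mathbb E\big[\mathbf 1_{\mathcal G}|U\mathbf 1-1|\big]\lesssim\frac1{\sqrt x}.$$

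**Step 4: normalization.** On $\mathcal G$, for $t\ge\pi_k$,
$$\min\Big\{1,\frac{|\hat\pi_k-\pi_k|}t\Big\}\le\frac{2|U_k-\pi_k|}t+2|U\mathbf 1-1| .$$
This is immediate if $|U\mathbf 1-1|\ge\frac12$, and otherwise follows from $\hat\pi=U/(U\mathbf 1)$. Take expectations, add $\Pr(\mathcal G^c)$ and use (1). The resulting bound is $O(1/\sqrt{x\,d(t)})$, as required. ∎

### A.5. Proof of Theorem 4

*Proof.* We may assume $m\ge n$, since otherwise the claim is trivial. The sequence $(X_r)$ has transition matrix $\breve P$.

Rows $i$ and $j$ of $\breve P$ share mass at least $p_{ji}/n$ at $i$ and at least $p_{ij}/n$ at $j$, so at least $1/n$ in total. This is the argument of Rajkumar et al. (2015, Lemma 17). The law of $X_m$ is therefore within $e^{-m/n}\le\sqrt{n/m}$ of $\pi$ in total variation. The quantity in Definition 1 lies in $[0,1]$, so it remains to prove accuracy $12\sqrt{n/m}$ for a stationary segment $X_0,\dots,X_{m-1}$.

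Let $g=nh_k$, so that $(I-\breve P)g=\mathbf e_k-\pi_k\mathbf 1$. Then
$$m(\hat\pi_k-\pi_k)=\sum_{r=0}^{m-1}\big(g(X_{r+1})-(\breve Pg)(X_r)\big)+g(X_0)-g(X_m).$$
The summands are martingale differences. Each has second moment at most $\mathbb E(g(X_1)-g(X_0))^2=2n\mathcal E(h_k)$. By Lemma 9, each boundary term has second moment at most $2n^2\mathcal E(h_k)$. Hence
$$\big(\mathbb E(\hat\pi_k-\pi_k)^2\big)^{1/2}\le\frac{\sqrt{mn}+2n}m\sqrt{2\mathcal E(h_k)}\le12\sqrt{\frac nm}\,\frac{\pi_k}{\sqrt{d_k}},$$
and (1) completes the proof. ∎

### A.6. Proof of Theorem 5

*Proof.* (a) Let item 1 minimize $\ell_i$, and obtain $P'$ by making it win every comparison. Then $\pi(P')$ is a point mass, and $\|\pi(P)-\pi(P')\|_1=2(1-\pi_1)\ge1$.

The two samples can be coupled to agree unless item 1 loses a comparison under $P$. By Lemma 8, this has probability at most $m\ell_1/\binom n2\le1/2$. The two expected errors therefore sum to at least $1/2$.

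(b) and (c). We use Assouad's method. Fix an even $k$ with $2\le k\le n$, and $\varepsilon\le1/2$. For $\xi\in\{\pm1\}^{k/2}$, give items $2r-1$ and $2r$ the BTL weights $\frac nk(1+\varepsilon\xi_r)$ and $\frac nk(1-\varepsilon\xi_r)$. Call these items heavy, and give every other item weight 1.

The scores are the weights divided by $2n-k$. So $\pi_{\max}\le3/(2k)$, and flipping $\xi_r$ changes $\pi_{2r}$ by at least $\varepsilon/k$. Let $\overline{\mathrm{KL}}$ be the divergence between the data laws before and after a flip, averaged over $\xi$ and $r$. The two-point bound for each $r$, with Pinsker's and Jensen's inequalities, shows that the average risk is at least
$$\frac\varepsilon4\Big(1-\sqrt{\overline{\mathrm{KL}}/2}\Big).$$

A flip affects only comparisons involving item $2r-1$ or $2r$. It changes their log-odds by $O(\varepsilon)$, so each contributes divergence $O(\varepsilon^2p_{ij}p_{ji})$. This is $O(\varepsilon^2)$ against a heavy opponent and $O(\varepsilon^2k/n)$ against any other.

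For (b), let $k$ be the least even integer that is at least $3/(2\bar\pi)$. Then $k\le n$, $k\lesssim1/\bar\pi$, and $\overline{\mathrm{KL}}\lesssim m\varepsilon^2k/n^2$.

For (c), let $k=2\lfloor n/2\rfloor$. Each comparison involves at most two values of $r$, so the chain rule gives $\overline{\mathrm{KL}}\lesssim m\varepsilon^2/n$.

In each case, take $\varepsilon$ to be a sufficiently small constant times the minimum in the statement. ∎

### A.7. Proof of Theorem 6

*Proof.* Imagine that $\lceil\gamma^{-2}\ln(n^2/\delta)\rceil$ outcomes are drawn in advance for every pair, and revealed only when that pair is first requested. By Hoeffding's inequality, all majorities agree with $H$ with probability at least $1-\delta/2$. It therefore suffices to succeed with probability $1-\delta/2$ given exact access to $H$.

Apply Lemma 2(b) to $H$ with $t=\pi_{\max}(H)$, so that $d(t)=1$. We need $O(\ln(n/\delta))$ independent estimates, each of accuracy $\beta/12$.

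For (a), Theorem 4 supplies each estimate from $O(n/\beta^2)$ pairs. If the total exceeds $\binom n2$, we instead request all pairs and compute $\pi(H)$. For (b), Theorem 3 supplies each estimate from $O(n^2\bar\pi(\beta^{-2}+\ln(e/\bar\pi)))$ pairs, since $y\ln(e/y)$ is increasing on $(0,1]$. ∎

### A.8. Proof of Theorem 7

*Proof.* Put $\kappa=2\sqrt{\ln n/n}$ and $\varepsilon=C_1\max\{\beta,\kappa\}$, for a large absolute constant $C_1\ge2$. Choose $\beta_0$ and $n_0$ so that $\varepsilon\le1/4$.

Under $\mathbb P_0$, draw a uniformly random tournament $H$. Under $\mathbb P_v$, item $v$ instead beats each other item independently with probability $\frac12+\varepsilon$. In both cases, each comparison agrees with $H$ with probability $\frac12+\gamma$. Below, $\ell$, $Q$ and $\pi$ refer to $H$.

**The planted item is the Markov winner.** By Hoeffding's inequality, with $\mathbb P_v$-probability at least $0.95$,
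$$|\ell_v-(\tfrac12-\varepsilon)n|\le\kappa n,\qquad |\ell_j-\tfrac n2|\le\kappa n\quad(j\ne v).$$
Assume this event, so that all $\ell_j\ge n/8$. Let $u$ be the uniform row vector and $z=\pi-u$. Since $(uQ)_j=(n-1-2\ell_j)/n$, we have $\|uQ\|_2\lesssim\kappa\sqrt n$. Since $z\mathbf 1=0$, identity (2) gives
$$\tfrac n8\|z\|_2^2\le z(-Q)z^\top=uQz^\top\le\|uQ\|_2\|z\|_2 .$$
Hence $\|z\|_1\le\sqrt n\|z\|_2\lesssim\kappa$.

The balance equations now give $\pi_j\ell_j=(n-1-\ell_j)/n+O(\kappa)$. Thus $n\pi_j=1+O(\kappa)$ for $j\ne v$, while $n\pi_v\ge1+4\varepsilon-O(\kappa)$. For large $C_1$, these are at most $1+\varepsilon$ and at least $1+3\varepsilon$, respectively. The Markov set is then $\{v\}$, with relative gap at least $\varepsilon\ge\beta$. So the algorithm ranks $v$ first with $\mathbb P_v$-probability above $0.6$.

**Each comparison carries little information.** Given the history, the orientations of different pairs remain independent. For a pair not containing $v$, the posterior is the same under $\mathbb P_0$ and $\mathbb P_v$.

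For a pair containing $v$, let $\alpha$ and $\alpha'$ be the two posterior probabilities that $v$ wins it in $H$. Their odds differ by the factor $(1+2\varepsilon)/(1-2\varepsilon)$, so $|\alpha-\alpha'|\lesssim\varepsilon\,\alpha'(1-\alpha')$. The probabilities that $v$ wins the next comparison are
$$q=\tfrac12+\gamma(2\alpha-1),\qquad q'=\tfrac12+\gamma(2\alpha'-1),$$
and $q'(1-q')\ge\alpha'(1-\alpha')$. The divergence contributed by this comparison is zero if $\alpha'\in\{0,1\}$. Otherwise it is at most $(q-q')^2/(q'(1-q'))\lesssim\gamma^2\varepsilon^2$.

Each comparison involves two items. So the chain rule, applied to the laws of the transcript, gives
$$\frac1n\sum_v\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_v)\lesssim\frac{m\gamma^2\varepsilon^2}n .$$
Averaged over $v$, the $\mathbb P_0$-probability of ranking $v$ first is $1/n$. For $n\ge10$, the average total variation distance between the transcript laws is therefore at least $1/2$. By Pinsker's and Jensen's inequalities, the left side above is at least $1/2$. Hence $m\gtrsim n/(\gamma^2\varepsilon^2)$, which is the stated bound. ∎
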